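\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\br}[1]{\llbracket #1\rrbracket}
\newcommand{\gL}{g_{\mathcal L}}
\newcommand{\gD}{g_{\mathcal D}}
\newcommand{\PP}{\mathcal P}

\title{A short solution of LCTR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game LCTR, two players alternately delete the first row or the first column of a Young diagram. Gottlieb, Krnc and Muršič proved that the Sprague-Grundy values of LCTR and of its companion game Downright can be computed in $O(\log r)$ time for a partition with $r$ parts, given random access to the parts and unit-cost arithmetic. We give a short proof based on one inequality: values never decrease along a diagonal of the diagram. It yields an explicit formula for the value of every LCTR position and requires no analysis of diagrams with two or three rows.

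We also recover their mirroring results, and their theorem that both games are domestic and returnable but neither tame nor forced.
\end{abstract}

\section{Introduction and background}

An impartial game is played by two players who have the same moves available in every position. The player who moves last wins under \emph{normal play} and loses under \emph{misère play}. The Sprague-Grundy value of a position determines who wins it under normal play, both alone and in a sum with other games; see \cite{Siegel}. The value is defined by a recursion over all subpositions, and one would like to read it off the position directly.

We consider LCTR, a game on integer partitions that goes back to Ilić. For a partition of $n$, dynamic programming gives its value in $O(n)$ time \cite{GIK}. Gottlieb, Krnc and Muršič \cite{GKM} introduced the game Downright, which models misère LCTR. Their main theorem states that the values of both games can be found in $O(\log r)\le O(\log n)$ time units, where $r$ is the number of parts and a time unit pays for reading one part or for one basic arithmetic operation.

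Most of their proof concerns LCTR. They show, one value at a time, that values propagate along a diagonal far enough from the boundary. This leaves the partitions of Durfee length at most three. To handle those, they solve all diagrams with one, two or three rows, the last in five cases, and combine the answers through nested mex expressions for a $2\times2$ and a $3\times3$ block. We know of no other proof for LCTR.

Here we prove the same theorem in three steps.
\begin{enumerate}
\item Values weakly increase along diagonals (Lemma~\ref{lem:mono}). In Downright they are constant along diagonals (Theorem~\ref{thm:D}).
\item A nonempty diagram is losing in LCTR exactly when the intersection of its two options is losing in Downright (Lemma~\ref{lem:zero}).
\item If a winning LCTR position has only losing options, its value is $1$. Otherwise the first step forces it to have the value of the last box on its diagonal (Theorem~\ref{thm:L}).
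\end{enumerate}
The argument applies to all Durfee lengths, and the only positions it evaluates directly are hooks.

Several ingredients are known. The LCTR values of hooks are in \cite{GIK}. Theorem~\ref{thm:D} is from \cite{GKM}; see also \cite[Proposition~3.7]{chess}. To the best of our recollection, its win/loss part is also the standard solution of the contest problem \emph{Candy Piles} \cite{AGC}. For vector subtraction games with two moves, invariance under the sum of the moves was shown for outcomes by Larsson, Saha and Yokoo \cite[Lemma~2]{LSY}, and for values by Danai, Ellis and Thanatipanonda \cite[Lemma~3.2]{DET}. Lemma~\ref{lem:mono} is the easy half of such mirroring arguments; an analogue of its case of value $2$ is \cite[Lemma~3.10]{DET}. Lemma~\ref{lem:zero} discards moves that lose at once, as does the truncation of \cite{GKM}. Our contribution is the second and third steps, which replace the analysis of the boundary.

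Sections~\ref{sec:prelim} and~\ref{sec:games} contain the definitions and the inequality. Sections~\ref{sec:D} and~\ref{sec:L} solve Downright and LCTR. Section~\ref{sec:class} reproves the classification of the two games and is not needed for the main theorem, which is deduced in Section~\ref{sec:time}. Section~\ref{sec:open} mentions an open problem. No result of the papers above is used without proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Young diagrams and partitions}

Let $\lambda=\br{\lambda_1,\dots,\lambda_r}$ be a partition, with $\lambda_1\ge\dots\ge\lambda_r>0$, and put $\lambda_i=0$ for $i>r$. We identify $\lambda$ with its Young diagram, the set of boxes $(i,j)$ with $i\ge1$ and $1\le j\le\lambda_i$. The empty partition is $\br{}$. As in \cite{GKM}, $\lambda[i,j]$ denotes the partition left after deleting the first $i$ rows and the first $j$ columns. Thus $(\lambda[i,j])[k,l]=\lambda[i+k,j+l]$.

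A \emph{hook} is a nonempty partition $\lambda$ with $\lambda[1,1]=\br{}$. It has the form $\br{a+1,1^b}$, with \emph{arm} $a\ge0$ and \emph{leg} $b\ge0$. A \emph{line} is a hook consisting of one row or one column, and it is \emph{odd} or \emph{even} according to its number of boxes. A nonempty $\lambda$ is a line if and only if $\lambda[1,0]$ or $\lambda[0,1]$ is empty.

For nonempty $\lambda$, the \emph{Durfee length} is $d=d(\lambda)=\max\{i:\lambda_i\ge i\}$. The last nonempty term of the sequence $\lambda,\lambda[1,1],\lambda[2,2],\dots$ is
\[
h(\lambda)=\lambda[d-1,d-1],
\]
which we call the \emph{last hook} of $\lambda$. Its arm and leg are
\begin{equation}\label{eq:ab}
a(\lambda)=\lambda_d-d,\qquad b(\lambda)=\max\{i:\lambda_i\ge d\}-d.
\end{equation}

\subsection{Impartial games and Sprague-Grundy values}

The \emph{options} of a position are the positions reachable from it in one move. A position without options is \emph{terminal}. The \emph{Sprague-Grundy value} $g(x)$ is the least nonnegative integer that is not the value of an option of $x$. The \emph{misère value} $g^-(x)$ obeys the same rule, except that $g^-(x)=1$ for terminal $x$. For either function, every move changes the value.

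A \emph{$\PP$-position} is one that the player to move loses. These are the zeros of $g$ under normal play and the zeros of $g^-$ under misère play. We mean normal play unless we say otherwise. We call $(g(x),g^-(x))$ the \emph{pair} of $x$. Misère values are not needed for the main theorem.

\section{LCTR and Downright}\label{sec:games}

The positions of \emph{LCTR} are all partitions. The empty partition is terminal, and any other $\lambda$ has the options $\lambda[1,0]$ and $\lambda[0,1]$. The positions of \emph{Downright} are the nonempty partitions, and the options of $\lambda$ are those of $\lambda[1,0]$ and $\lambda[0,1]$ that are nonempty. We write $\gL$ and $\gD$ for the two Sprague-Grundy functions. No position has more than two options, so all normal and misère values lie in $\{0,1,2\}$.

\begin{lemma}\label{lem:mono}
Let $u$ be the normal or the misère value function of either game. If $\lambda[k,k]\ne\br{}$, then $u(\lambda)\le u(\lambda[k,k])$.
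\end{lemma}

\begin{proof}
It suffices to take $k=1$. Both options of $\lambda$ have a move to $\lambda[1,1]$, so neither has the value $u(\lambda[1,1])$. The least missing value is therefore at most $u(\lambda[1,1])$.
\end{proof}

\begin{lemma}\label{lem:lines}
The empty partition and the lines have the following pairs.
\[
\begin{array}{l|ccc}
 & \br{} & \text{odd line} & \text{even line}\\ \hline
\text{LCTR} & (0,1) & (1,0) & (2,2)\\
\text{Downright} & & (0,1) & (1,0)
\end{array}
\]
A hook $\lambda$ that is not a line has $\gL(\lambda)=0$.
\end{lemma}

\begin{proof}
A move in a line removes one box or all the boxes, and Downright forbids leaving none. The table follows by induction on the length. Both options of any other hook are lines, and lines have $\gL\ne0$.
\end{proof}

\section{Misère LCTR and Downright}\label{sec:D}

\begin{theorem}\label{thm:D}
If $\lambda[1,1]\ne\br{}$, then $\gD(\lambda)=\gD(\lambda[1,1])$. Consequently, for nonempty $\lambda$ with $a=a(\lambda)$ and $b=b(\lambda)$,
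\[
\gD(\lambda)=\gD(h(\lambda))=
\begin{cases}
0&\text{if $a$ and $b$ are even},\\
2&\text{if $ab>0$ and $a+b$ is odd},\\
1&\text{otherwise}.
\end{cases}
\]
\end{theorem}

\begin{proof}
We use induction on the number of boxes. Every option of $\lambda[1,1]$ is a nonempty partition $\mu[1,1]$ with $\mu$ an option of $\lambda$, and by induction it has the same value as $\mu$. Hence $\gD(\lambda)\ge\gD(\lambda[1,1])$, and Lemma~\ref{lem:mono} gives equality.

The options of $h(\lambda)$ are a line with $a$ boxes, if $a>0$, and a line with $b$ boxes, if $b>0$. Odd lines have value $0$ and even lines have value $1$, which gives the formula.
\end{proof}

The set of $\PP$-positions of Downright is therefore
\[
E=\{\lambda\ne\br{}: a(\lambda)\text{ and }b(\lambda)\text{ are even}\}.
\]
This is also the set of $\PP$-positions of misère LCTR. In that game $\br{}$ is not a $\PP$-position, so moves to it can be ignored, and what remains is the recursion for Downright.

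\section{LCTR normal play}\label{sec:L}

\subsection{The losing positions}

For a partition $\lambda$, define the partition
\begin{equation}\label{eq:int}
\lambda^\circ=\lambda[1,0]\cap\lambda[0,1],
\qquad\text{so that}\qquad
\lambda^\circ_i=\max\{0,\min\{\lambda_{i+1},\lambda_i-1\}\}.
\end{equation}
It consists of the boxes of $\lambda$ that have both a lower and a right neighbour. For nonempty $\lambda$, it is empty exactly when $\lambda$ is a line. Deleting rows and columns commutes with intersection, so
\begin{equation}\label{eq:comm}
(\lambda[i,j])^\circ=\lambda^\circ[i,j].
\end{equation}

\begin{lemma}\label{lem:zero}
The set of $\PP$-positions of LCTR is
\[
Z=\{\br{}\}\cup\{\lambda:\lambda^\circ\in E\}.
\]
\end{lemma}

\begin{proof}
The empty partition is a $\PP$-position. A line is not a $\PP$-position and is not in $Z$. For any other $\lambda$ we use induction on the number of boxes. Both options of $\lambda$ are nonempty, so by induction and \eqref{eq:comm}, $\lambda$ is a $\PP$-position if and only if neither $\lambda^\circ[1,0]$ nor $\lambda^\circ[0,1]$ lies in $E$. This says that the nonempty partition $\lambda^\circ$ has no Downright move to a $\PP$-position, that is, $\lambda^\circ\in E$.
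\end{proof}

\subsection{The Sprague-Grundy values}

\begin{theorem}\label{thm:L}
For every partition $\lambda$,
\[
\gL(\lambda)=
\begin{cases}
0&\text{if }\lambda\in Z,\\
2&\text{if $\lambda\notin Z$, some option of $\lambda$ is not in $Z$, and $a(\lambda)+b(\lambda)$ is odd},\\
1&\text{otherwise}.
\end{cases}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:zero} we may assume $\lambda\notin Z$. If both options are in $Z$, then $\gL(\lambda)=1$. So suppose that some option is not in $Z$. By the symmetry between rows and columns we may take it to be $\lambda[0,1]$. Then
\[
\{\gL(\lambda),\ \gL(\lambda[0,1])\}=\{1,2\}.
\]

We claim that $\gL(\lambda)=\gL(h(\lambda))$. If not, then $d=d(\lambda)\ge2$, and Lemma~\ref{lem:mono} forces $\gL(\lambda)=1$ and $\gL(h(\lambda))=2$. Hence $\gL(\lambda[0,1])=2$. The partition $\lambda[d-2,d-1]$ is nonempty, because deleting its first row leaves $h(\lambda)$. By Lemma~\ref{lem:mono} applied to $\lambda[0,1]$, it has value $2$. Its option $h(\lambda)$ also has value $2$, a contradiction.

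In particular $\gL(h(\lambda))\ne0$. By Lemma~\ref{lem:lines}, the hook $h(\lambda)$ is a line, and its value is $2$ exactly when its length $a(\lambda)+b(\lambda)+1$ is even.
\end{proof}

For example, let $\lambda=\br{7,6,5,5,2,1}$. The last hooks of $\lambda^\circ=\br{6,5,4,2,1}$ and $\lambda^\circ[1,0]=\br{5,4,2,1}$ are $\br2$ and $\br{3,1}$, so neither $\lambda$ nor $\lambda[1,0]$ is in $Z$. Since $h(\lambda)=\br2$, we get $\gL(\lambda)=2$.

The mirroring result of \cite{GKM} for LCTR is now a consequence of the formula.

\begin{corollary}
If $d=d(\lambda)\ge3$, then $\gL(\lambda)=\gL(\lambda[d-3,d-3])$.
\end{corollary}

\begin{proof}
It suffices to show that $\gL(\lambda)=\gL(\lambda[1,1])$ when $d\ge4$. Let $\mu$ be $\lambda$ or one of its options. Then $\mu[1,1]$ contains the box $(2,2)$, so $(\mu[1,1])^\circ=\mu^\circ[1,1]$ is nonempty and has the same last hook as $\mu^\circ$. Thus $\mu\in Z$ if and only if $\mu[1,1]\in Z$. Also $h(\lambda)=h(\lambda[1,1])$, so Theorem~\ref{thm:L} gives the same value for $\lambda$ and $\lambda[1,1]$.
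\end{proof}

\section{The hierarchical classification}\label{sec:class}

We use the classes of Gurvich and Ho \cite{GH}. A game is \emph{domestic} if no pair has the form $(0,k)$ or $(k,0)$ with $k\ge2$. It is \emph{tame} if every pair is $(0,1)$, $(1,0)$ or of the form $(k,k)$. It is \emph{forced} if every move from a position with one of the pairs $(0,1)$, $(1,0)$ leads to a position with the other. It is \emph{returnable} if, whenever $x$ has one of these two pairs, each nonterminal option of $x$ has an option with the same pair as $x$.

In this section we fix one of the two games and let $(u,v)$ stand for either $(g,g^-)$ or $(g^-,g)$.

\begin{lemma}\label{lem:persist}
If $u(\lambda)=0$ and $\lambda[1,1]$ is neither empty nor a line, then $u(\lambda[1,1])=0$. The same holds for $v$.
\end{lemma}

\begin{proof}
The options of $\lambda[1,1]$ are the nonempty partitions $\mu[1,1]$, where $\mu$ runs over the options of $\lambda$. By Lemma~\ref{lem:mono}, $u(\mu[1,1])\ge u(\mu)>0$. The argument for $v$ is identical.
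\end{proof}

\begin{theorem}[\cite{GKM}]
Each of LCTR and Downright is domestic and returnable. Neither game is tame, and neither is forced.
\end{theorem}

\begin{proof}
Throughout, put $\nu=\lambda[1,1]$.

\emph{Domestic.} Suppose that $\lambda$ is a smallest position with $(u,v)=(2,0)$. It has an option $\mu$ with $u(\mu)=1$ and $v(\mu)\ne0$. By Lemma~\ref{lem:lines}, $\mu$ is neither empty nor a line, so $\nu$ is a nonempty option of $\mu$. Lemma~\ref{lem:mono} gives $u(\nu)=2$, and minimality gives $v(\nu)\ne0$. By Lemma~\ref{lem:persist}, $\nu$ is a line. Hence the game is LCTR and $\nu$ is an even line, with pair $(2,2)$. It follows that $\mu$ has pair $(1,1)$.

Now $\mu[1,1]$ is an option of $\nu$, so it is an odd line or empty. In the first case $g^-(\mu)=0$ by Lemma~\ref{lem:mono}. In the second, $\mu$ is a hook but not a line, so $g(\mu)=0$. Both are contradictions.

\emph{Returnable.} Let $\lambda$ have $(u,v)=(0,1)$, and let $\mu$ be a nonterminal option. Then $u(\mu)\ne0$ and $v(\mu)\ne1$. We need an option of $\mu$ with $(u,v)=(0,1)$. If $v(\mu)=0$, take an option with $u=0$. It has $v\ne0$, and hence $v=1$ because the game is domestic.

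Suppose that $v(\mu)=2$. If $\mu$ is a line, it is an even line in LCTR, and its options have the pairs $(0,1)$ and $(1,0)$. One of them is as required. Otherwise $\nu$ is a nonempty option of $\mu$, so $v(\nu)\ne2$, and Lemma~\ref{lem:mono} gives $v(\nu)=1$. Then $u(\nu)=0$, by Lemma~\ref{lem:lines} if $\nu$ is a line and by Lemma~\ref{lem:persist} if it is not.

\emph{Neither tame nor forced.} Each row below follows from Lemma~\ref{lem:lines} and the preceding rows.
\[
\begin{array}{l|l|l|c}
\text{game}&\text{position}&\text{options}&\text{pair}\\ \hline
\text{LCTR}&\br{2,2}&\br2,\ \br{1,1}&(0,0)\\
&\br{3,3}&\br3,\ \br{2,2}&(2,1)\\ \hline
\text{Downright}&\br{2,2}&\br2,\ \br{1,1}&(0,1)\\
&\br{3,1}&\br1,\ \br2&(2,2)\\
&\br{2,1,1}&\br{1,1},\ \br1&(2,2)\\
&\br{3,2,2}&\br{2,2},\ \br{2,1,1}&(1,0)\\
&\br{4,2,1,1}&\br{2,1,1},\ \br{3,1}&(0,0)\\
&\br{5,3,2,2}&\br{3,2,2},\ \br{4,2,1,1}&(2,1)
\end{array}
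\]
The pair $(2,1)$ occurs in both games, so neither is tame. The moves $\br3\to\br2$ in LCTR and $\br{3,2,2}\to\br{2,1,1}$ in Downright lead from $(1,0)$ to $(2,2)$, so neither is forced. These examples are essentially those of \cite{GKM}.
\end{proof}

\section{The complexity of LCTR and Downright}\label{sec:time}

We count time as in \cite{GKM}. The parts are stored in order in an array of known length $r$. Reading a part takes one time unit, as does an addition, a subtraction, a comparison, a halving or a parity test.

\begin{theorem}[Main theorem of \cite{GKM}]
For a partition $\lambda$ of $n$ with $r\ge1$ parts, the values $\gL(\lambda)$ and $\gD(\lambda)$ can be computed in $O(1+\log r)$ time units, and hence in $O(1+\log n)$ time units.
\end{theorem}

\begin{proof}
An LCTR option of $\lambda$ is empty only if $r=1$ or $\lambda_1=1$, which we test directly. By Theorems~\ref{thm:D} and~\ref{thm:L} and by \eqref{eq:comm}, it then suffices to decide whether $\mu$ is empty, and if not to find $a(\mu)$ and $b(\mu)$, for the four partitions
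\[
\mu=\lambda,\quad\lambda^\circ,\quad\lambda^\circ[1,0],\quad\lambda^\circ[0,1].
\]
Each has at most $r$ parts. Their $i$th parts are $\lambda_i$, $\lambda_i^\circ$, $\lambda^\circ_{i+1}$ and $\max\{0,\lambda^\circ_i-1\}$, so \eqref{eq:int} supplies any requested part in constant time.

The partition $\mu$ is empty if and only if $\mu_1=0$. Otherwise, each of the conditions $\mu_i\ge i$ and $\mu_i\ge d(\mu)$ holds on an initial segment of $\{1,\dots,r\}$. Two binary searches find the ends of these segments, and \eqref{eq:ab} gives $a(\mu)$ and $b(\mu)$.
\end{proof}

\section{An open problem}\label{sec:open}

\paragraph{Higher dimensions.}
Gottlieb, Krnc and Muršič \cite{GKM} ask for a fast algorithm for LCTR in three or more dimensions. Lemma~\ref{lem:mono} relies on all options of a position having a move to one common position. This generally fails when there are three directions of play, so our argument does not settle their question. Is there an inequality that can take its place?

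\begin{thebibliography}{9}

\bibitem{AGC}
AtCoder Grand Contest 002, Problem E: Candy Piles, 2016.

\bibitem{DET}
A. Danai, P. Ellis, T. A. Thanatipanonda, Two dimensional subtraction-transfer games, arXiv:2602.14325 (2026).

\bibitem{GIK}
E. Gottlieb, J. Ilić, M. Krnc, Some results on LCTR, an impartial game on partitions, Involve 16 (3) (2023) 529--546.

\bibitem{GKM}
E. Gottlieb, M. Krnc, P. Muršič, Sprague-Grundy values and complexity for LCTR, Discrete Applied Mathematics 346 (2024) 154--169; arXiv:2207.05599.

\bibitem{chess}
E. Gottlieb, M. Krnc, P. Muršič, Impartial chess on integer partitions, arXiv:2501.14640 (2025).

\bibitem{GH}
V. Gurvich, N. B. Ho, On tame, pet, domestic, and miserable impartial games, Discrete Applied Mathematics 243 (2018) 54--72.

\bibitem{LSY}
U. Larsson, I. Saha, M. Yokoo, Subtraction games in more than one dimension, arXiv:2307.12458 (2023).

\bibitem{Siegel}
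A. N. Siegel, Combinatorial Game Theory, Graduate Studies in Mathematics 146, American Mathematical Society, 2013.

\end{thebibliography}

\end{document}
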